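# A Direct Proof of Error Soundness for Numerical Fuzz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical Fuzz is a higher-order language whose types bound roundoff error. Its error soundness theorem, due to Kellison and Hsu, says that the ideal and floating-point runs of a closed program of type $M_r\,\mathbf{num}$ terminate with results at distance at most $r$. The existing proof passes through three denotational semantics, an auxiliary operational semantics, and separate termination arguments. We use a logical relation between the two runs, in which $M_r$ just adds $r$ to the permitted distance.

When the primitive operations are non-expansive maps on first-order data, as all those used by Kellison and Hsu are, one induction on typing derivations gives termination and the bound for the whole language. A short supplement admits primitives that take functions and return data, under the original non-expansiveness assumption, provided that their argument types do not mention $M$. The original statement omits this proviso, and we show that it fails without it.

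## 1 Introduction

A numerical program can be run ideally, on exact numbers, or in floating-point arithmetic, with intermediate results rounded. A roundoff analysis bounds the distance between the two outcomes. When a type system performs the analysis, its soundness theorem is what allows us to trust the bounds.

**Prior work: soundness through the neighborhood monad.** Kellison and Hsu [9] introduced Numerical Fuzz, or $\Lambda_{\mathbf{num}}$, which adds a graded monadic type $M_r\tau$ to the sensitivity types of Fuzz [12]. Their main theorem is *error soundness*: the two runs of a closed program of type $M_r\,\mathbf{num}$ return numbers at distance at most $r$.

Their proof has four stages.

1. A depth-indexed reducibility predicate gives termination for an auxiliary semantics that leaves rounding unevaluated.
2. Programs are interpreted in metric spaces, using a graded comonad, the graded *neighborhood monad*, a strength, and a distributive law. Reduction is shown to preserve this interpretation.
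3. Two interpretations in sets describe the ideal and floating-point runs. Each needs preservation and normalization.
4. A pairing lemma, proved by induction on the depth from the first stage, connects the three interpretations.

Kellison's dissertation [8] takes the same route, and we know of no other proof.

**Comparing two runs: the challenge.** Sensitivity types give Lipschitz bounds, but rounding is discontinuous, so these bounds apply only to the ideal run. The existing proof therefore considers mixed executions, in which an ideal computation receives a rounded input. It has to describe such executions, and use a triangle inequality, at every type.

**Our work: grades as additive slack.** Although a rounding function $\rho$ with error at most $\epsilon$ need not be Lipschitz, it satisfies

$$d(k,\rho(k'))\le d(k,k')+\epsilon. \tag{1}$$

So we compare the two runs directly, and let the grade pay for the additive term: *two computations of type $M_r\tau$ are within $\delta$ when their results are within $\delta+r$*. The other types are treated as in Fuzz. The typing rule for rounding then becomes (1), and the rule for sequencing becomes the identity $s(a+r)=sa+sr$.

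For first-order primitives, the proof consists of this relation, two elementary lemmas proved by induction on types, and one induction on typing derivations. It needs no denotational semantics, type preservation, or separate termination proof. The numeric metric space and the rounding function are as general as in [9], and all type formers and all grades in $[0,\infty]$ are allowed.

**Outline of paper.** Section 2 illustrates the argument and Section 3 fixes the language. We then give:

- The proof of error soundness for non-expansive first-order primitives (Section 4).
- Its extension to all primitives that satisfy the assumption of [9], return numbers or other first-order data, and have no $M$ in their argument type. Counterexamples show that neither condition on types can be dropped (Section 5).
- A variant with underflow and overflow, for first-order primitives (Section 6).

Sections 7 and 8 discuss related work and conclude.

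## 2 A Tour of the Proof

Consider the running example of [9], which computes a fourth power by squaring, rounding, squaring, and rounding again. Measure distance on the positive reals by Olver's metric $d(k,k')=|\ln(k/k')|$ [10], under which squaring doubles distances.

Start the ideal run at $k$ and the floating-point run at $k'$, where $d(k,k')\le\delta$. Using (1), we can bound the gap between the runs after each operation:

$$\delta\ \xrightarrow{\text{square}}\ 2\delta\ \xrightarrow{\text{round}}\ 2\delta+\epsilon\ \xrightarrow{\text{square}}\ 4\delta+2\epsilon\ \xrightarrow{\text{round}}\ 4\delta+3\epsilon .$$

The type of this program is $!_4\mathbf{num}\multimap M_{3\epsilon}\mathbf{num}$. It records the slope and the intercept of the final bound.

In general, we read $x:_s\sigma\vdash f:M_q\tau$ as saying that an input gap $\delta$ becomes an output gap of at most $s\delta+q$. Suppose that the input comes from a computation that inherited a gap $a$ and added an error $r$. The output gap is then at most

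$$s(a+r)+q=sa+(sr+q),$$

and $sr+q$ is the grade that $\Lambda_{\mathbf{num}}$ assigns to the composite. It remains to define the gap at every type.

## 3 The Language $\Lambda_{\mathbf{num}}$

### 3.1 Syntax

Grades and distances lie in $[0,\infty]$, with $0\cdot\infty=\infty\cdot0=0$. This is a commutative semiring with monotone operations.

Fix an extended pseudo-metric space $(R,d)$: the function $d:R\times R\to[0,\infty]$ is symmetric, vanishes on the diagonal, and satisfies the triangle inequality. Fix also a grade $\epsilon$ and a function $\rho:R\to R$ with $d(k,\rho(k))\le\epsilon$ for all $k$. With $k\in R$ and $i\in\{1,2\}$, the types, terms, and values are

$$
\begin{aligned}
\sigma,\tau ::={}& \mathbf{unit}\mid\mathbf{num}\mid\sigma\times\tau\mid\sigma\otimes\tau\mid\sigma+\tau\mid\sigma\multimap\tau\mid{!_s\tau}\mid M_r\tau\\
e,f ::={}& x\mid\langle\rangle\mid k\mid\langle e,f\rangle\mid(e,f)\mid\mathbf{in}_i\,e\mid\lambda x.e\mid[e]\mid\mathbf{ret}\,e\mid\mathbf{rnd}\,e\\
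&\mid e\,f\mid\pi_i\,e\mid\mathbf{op}(e)\mid\mathbf{case}\ e\ \mathbf{of}\ (x.f_1\mid x.f_2)\mid\textbf{let-bind}(e,x.f)\\
&\mid\mathbf{let}\ x=e\ \mathbf{in}\ f\mid\mathbf{let}\ (x,y)=e\ \mathbf{in}\ f\mid\mathbf{let}\ [x]=e\ \mathbf{in}\ f\\
v,w ::={}& x\mid\langle\rangle\mid k\mid\langle v,w\rangle\mid(v,w)\mid\mathbf{in}_i\,v\mid\lambda x.e\mid[v]\mid\mathbf{ret}\,v .
\end{aligned}
$$

An *operand* of a term is an immediate subterm that is not under a binder. The grammar of [9] restricts the form of most operands, so its terms are among ours. Our arguments apply whether or not typed programs obey that restriction.

A signature $\Sigma$ gives each primitive $\mathbf{op}$ a type $\sigma\multimap\tau$ and a function $op$ from closed values of type $\sigma$ to closed values of type $\tau$. A *data type* is a type without $\multimap$ or $M$. A primitive is *first-order* if $\sigma$ and $\tau$ are data types.

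### 3.2 Static Semantics

An environment $\Gamma$ is a finite set of bindings $x:_s\sigma$ for distinct variables. The environment $s\Gamma$ multiplies each sensitivity by $s$. The sum $\Gamma+\Theta$ contains the variables of both environments and adds the sensitivities of shared variables, whose types must agree.

The rules that do not involve the monad are:

$$
\frac{s\ge1}{\Gamma,x:_s\tau\vdash x:\tau}\,(\text{Var})\qquad
\frac{}{\Gamma\vdash\langle\rangle:\mathbf{unit}}\,(\text{Unit})\qquad
\frac{}{\Gamma\vdash k:\mathbf{num}}\,(\text{Const})\qquad
\frac{\Gamma\vdash e:\tau}{\Gamma+\Theta\vdash e:\tau}\,(\text{Weak})
$$

$$
\frac{\Gamma,x:_1\sigma\vdash e:\tau}{\Gamma\vdash\lambda x.e:\sigma\multimap\tau}\,(\multimap\text{I})\qquad
\frac{\Gamma\vdash e:\sigma\multimap\tau\quad\Theta\vdash f:\sigma}{\Gamma+\Theta\vdash e\,f:\tau}\,(\multimap\text{E})
$$

$$
\frac{\Gamma\vdash e:\tau_1\quad\Gamma\vdash f:\tau_2}{\Gamma\vdash\langle e,f\rangle:\tau_1\times\tau_2}\,(\times\text{I})\qquad
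\frac{\Gamma\vdash e:\tau_1\times\tau_2}{\Gamma\vdash\pi_i\,e:\tau_i}\,(\times\text{E})
$$

$$
\frac{\Gamma\vdash e:\tau_1\quad\Theta\vdash f:\tau_2}{\Gamma+\Theta\vdash(e,f):\tau_1\otimes\tau_2}\,(\otimes\text{I})\qquad
\frac{\Gamma\vdash e:\sigma_1\otimes\sigma_2\quad\Theta,x:_s\sigma_1,y:_s\sigma_2\vdash f:\tau}{s\Gamma+\Theta\vdash\mathbf{let}\ (x,y)=e\ \mathbf{in}\ f:\tau}\,(\otimes\text{E})
$$

$$
\frac{\Gamma\vdash e:\tau_i}{\Gamma\vdash\mathbf{in}_i\,e:\tau_1+\tau_2}\,(+\text{I})\qquad
\frac{\Gamma\vdash e:\sigma_1+\sigma_2\quad\Theta,x:_s\sigma_i\vdash f_i:\tau\ \ (i=1,2)\quad s>0}{s\Gamma+\Theta\vdash\mathbf{case}\ e\ \mathbf{of}\ (x.f_1\mid x.f_2):\tau}\,(+\text{E})
$$

$$
\frac{\Gamma\vdash e:\tau}{s\Gamma\vdash[e]:{!_s\tau}}\,(!\text{I})\qquad
\frac{\Gamma\vdash e:{!_s\sigma}\quad\Theta,x:_{ts}\sigma\vdash f:\tau}{t\Gamma+\Theta\vdash\mathbf{let}\ [x]=e\ \mathbf{in}\ f:\tau}\,(!\text{E})
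$$

$$
\frac{\Gamma\vdash e:\sigma\quad\Theta,x:_s\sigma\vdash f:\tau\quad s>0}{s\Gamma+\Theta\vdash\mathbf{let}\ x=e\ \mathbf{in}\ f:\tau}\,(\text{Let})\qquad
\frac{\Gamma\vdash e:\sigma\quad(\mathbf{op}:\sigma\multimap\tau)\in\Sigma}{\Gamma\vdash\mathbf{op}(e):\tau}\,(\text{Op})
$$

The four monadic rules are:

$$
\frac{\Gamma\vdash e:\tau}{\Gamma\vdash\mathbf{ret}\,e:M_0\tau}\,(\text{Ret})\qquad
\frac{\Gamma\vdash e:\mathbf{num}}{\Gamma\vdash\mathbf{rnd}\,e:M_\epsilon\mathbf{num}}\,(\text{Rnd})\qquad
\frac{\Gamma\vdash e:M_q\tau\quad q\le r}{\Gamma\vdash e:M_r\tau}\,(\text{Sub})
$$

$$
\frac{\Gamma\vdash e:M_r\sigma\quad\Theta,x:_s\sigma\vdash f:M_q\tau}{s\Gamma+\Theta\vdash\textbf{let-bind}(e,x.f):M_{sr+q}\tau}\,(M\text{E})
$$

In [9], weakening is stated as a lemma and (Op) requires $\tau=\mathbf{num}$. Every program typed there is typed here.

### 3.3 Dynamic Semantics

Evaluation is call-by-value. A term steps in its leftmost operand that is not a value. When all operands are values, the following contractions apply:

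$$
\begin{aligned}
(\lambda x.f)\,v&\mapsto f[v/x] & \mathbf{let}\ x=v\ \mathbf{in}\ f&\mapsto f[v/x]\\
\pi_i\langle v_1,v_2\rangle&\mapsto v_i & \mathbf{let}\ (x,y)=(v,w)\ \mathbf{in}\ f&\mapsto f[v/x,w/y]\\
\mathbf{op}(v)&\mapsto op(v) & \mathbf{let}\ [x]=[v]\ \mathbf{in}\ f&\mapsto f[v/x]\\
\textbf{let-bind}(\mathbf{ret}\,v,x.f)&\mapsto f[v/x]\quad & \mathbf{case}\ \mathbf{in}_i\,v\ \mathbf{of}\ (x.f_1\mid x.f_2)&\mapsto f_i[v/x].
\end{aligned}
$$

The ideal and floating-point semantics each have one more contraction:

$$\mathbf{rnd}\,k\mapsto_{id}\mathbf{ret}\,k,\qquad\qquad\mathbf{rnd}\,k\mapsto_{fp}\mathbf{ret}\,\rho(k).$$

Both relations are deterministic. They are the semantics of [9, §4.4], in which $\mathbf{ret}\,v$ is the only monadic value. We have written out the congruence rules and the contraction for $\mathbf{let}$ that are left implicit there.

That paper also allows $\textbf{let-bind}(\textbf{let-bind}(e,x.f),y.g)$ to be reassociated to $\textbf{let-bind}(e,x.\textbf{let-bind}(f,y.g))$. Both terms run $e$, $f$, and $g$ in turn with the same substitutions. The rule therefore changes no result, and we omit it.

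## 4 A Logical Relation and Error Soundness

### 4.1 Relating the Two Runs

In the following relation, the left side belongs to the ideal run and the right side to the floating-point run.

**Definition 4.1.** We define relations $v\sim_\delta w:\tau$ on closed values and $e\approx_\delta f:\tau$ on closed terms, for all $\delta\in[0,\infty]$, by induction on $\tau$. For terms,

$$e\approx_\delta f:\tau\quad\text{iff}\quad e\mapsto_{id}^*v\ \text{ and }\ f\mapsto_{fp}^*w\ \text{ for some }v\sim_\delta w:\tau .$$

The related values are exactly the following.

| Type | Related values | Condition |
|---|---|---|
| $\mathbf{unit}$ | $\langle\rangle\sim_\delta\langle\rangle$ | none |
| $\mathbf{num}$ | $k\sim_\delta k'$ | $d(k,k')\le\delta$ |
| $\tau_1\times\tau_2$ | $\langle v_1,v_2\rangle\sim_\delta\langle w_1,w_2\rangle$ | $v_i\sim_\delta w_i:\tau_i$ for both $i$ |
| $\tau_1\otimes\tau_2$ | $(v_1,v_2)\sim_\delta(w_1,w_2)$ | $v_i\sim_{\alpha_i}w_i:\tau_i$ for some $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2\le\delta$ |
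| $\tau_1+\tau_2$ | $\mathbf{in}_i\,v\sim_\delta\mathbf{in}_i\,w$ | $v\sim_\delta w:\tau_i$ |
| $\tau_1+\tau_2$ | $\mathbf{in}_i\,v\sim_\delta\mathbf{in}_j\,w$, $i\ne j$ | $\delta=\infty$, and $v\sim_\infty w':\tau_i$ and $v'\sim_\infty w:\tau_j$ for some $v',w'$ |
| $!_s\tau$ | $[v]\sim_\delta[w]$ | $v\sim_\alpha w:\tau$ for some $\alpha$ with $s\alpha\le\delta$ |
| $\sigma\multimap\tau$ | $\lambda x.e\sim_\delta\lambda x.f$ | $e[v/x]\approx_{\delta+\alpha}f[w/x]:\tau$ for all $\alpha$ and all $v\sim_\alpha w:\sigma$ |
| $M_r\tau$ | $\mathbf{ret}\,v\sim_\delta\mathbf{ret}\,w$ | $v\sim_{\delta+r}w:\tau$ |

The second clause for sums, and part (b) of the next lemma, serve only to establish termination when the runs take different branches.

**Lemma 4.2.** *At each type, the following hold for $\sim$, and likewise for $\approx$.*

*(a) If $v\sim_\delta w$ and $\delta\le\delta'$, then $v\sim_{\delta'}w$.*

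*(b) If $v_1\sim_{\delta_1}w_1$ and $v_2\sim_{\delta_2}w_2$, then $v_1\sim_\infty w_2$.*

*Proof.* Both parts are by induction on the type. At each type, the claim for $\approx$ follows at once from the claim for $\sim$.

For (a), every condition in the table is preserved when $\delta$ grows, either directly or by the induction hypothesis.

For (b), the base types are immediate. For $\times$, $\otimes$, $!_s$, and $M_r$, apply the induction hypothesis to the components and take every index to be $\infty$. For functions, substitute a related pair of arguments into both pairs of bodies, and apply the induction hypothesis at the result type. For sums, write $v_1=\mathbf{in}_i\,v$ and $w_2=\mathbf{in}_j\,w$. By (a), whichever clauses relate the given pairs supply $v\sim_\infty w':\tau_i$ and $v'\sim_\infty w:\tau_j$ for some $v',w'$. If $i\ne j$, this is the required condition. If $i=j$, the induction hypothesis gives $v\sim_\infty w$. ∎

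### 4.2 The Fundamental Lemma

Call a primitive $\mathbf{op}:\sigma\multimap\tau$ *compatible* if $v\sim_\delta w:\sigma$ always implies $\mathbf{op}(v)\approx_\delta\mathbf{op}(w):\tau$. For first-order primitives, we will see that this is just non-expansiveness.

**Lemma 4.3 (Fundamental lemma).** *Assume that all primitives are compatible, and let $\Gamma\vdash e:\tau$. Let $\gamma,\gamma'$ be substitutions of closed values with $\gamma(x)\sim_{\delta_x}\gamma'(x):\sigma$ for each $x:_s\sigma$ in $\Gamma$. Then*

$$e\gamma\approx_{\|\Gamma\|}e\gamma':\tau,\qquad\text{where}\quad\|\Gamma\|=\sum_{x:_s\sigma\,\in\,\Gamma}s\,\delta_x .$$

*Proof.* By induction on the typing derivation, for all $\gamma$, $\gamma'$, and $(\delta_x)$. With $\Gamma$ and $\Theta$ as in the last rule, put $a=\|\Gamma\|$ and $b=\|\Theta\|$, so that $\|s\Gamma+\Theta\|=sa+b$. We use Lemma 4.2(a) freely.

Each run begins by evaluating the operands. By the induction hypothesis, an operand typed in $\Gamma$ evaluates in the two runs to values related at $a$, and one typed in $\Theta$ to values related at $b$. Since $\approx$ is closed under prefixing steps to either run, we may replace the operands by these values. To apply the induction hypothesis under a binder, we extend $\gamma$ and $\gamma'$ by related values.

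We begin with the monadic rules.

**Case (Rnd).** The operands are $k,k'$ with $d(k,k')\le a$. The runs end in $\mathbf{ret}\,k$ and $\mathbf{ret}\,\rho(k')$. We have $d(k,\rho(k'))\le d(k,k')+d(k',\rho(k'))\le a+\epsilon$, so these values are related at index $a$ and type $M_\epsilon\mathbf{num}$.

**Case ($M$E).** The operands are $\mathbf{ret}\,v,\mathbf{ret}\,w$ with $v\sim_{a+r}w$. The runs continue with $f\gamma[v/x]$ and $f\gamma'[w/x]$. By induction, these are related at index $b+s(a+r)$ and type $M_q\tau$. So the runs end in $\mathbf{ret}\,v'$ and $\mathbf{ret}\,w'$, with $v',w'$ related at

$$b+s(a+r)+q=(sa+b)+(sr+q).$$

This says that $\mathbf{ret}\,v'\sim_{sa+b}\mathbf{ret}\,w':M_{sr+q}\tau$.

**Cases (Ret), (Sub).** For (Ret), $v\sim_aw$ gives $\mathbf{ret}\,v\sim_a\mathbf{ret}\,w:M_0\tau$. For (Sub), $v\sim_{a+q}w$ implies $v\sim_{a+r}w$.

The remaining cases do not involve rounding.

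**Cases (Var), (Weak), (Unit), (Const), (Op).** These follow, respectively, from $\delta_x\le a+s\delta_x$, from $a\le a+b$, from the definition, from $d(k,k)=0$, and from compatibility.

**Cases ($\times$I), ($\otimes$I), ($+$I), ($!$I), ($\times$E).** The clause for the type former in question relates the results at $a$, $a+b$, $a$, $sa$, and $a$, respectively.

**Case ($\multimap$I).** Given $v\sim_\alpha w:\sigma$, the induction hypothesis gives $e\gamma[v/x]\approx_{a+\alpha}e\gamma'[w/x]$. This is the function clause at index $a$.

**Case ($\multimap$E).** The functions are related at $a$ and the arguments at $b$. The function clause relates the contracted terms at $a+b$.

**Case (Let).** The operands are related at $a$, so the instantiated bodies are related at $b+sa$.

**Case ($\otimes$E).** The components of the operands are related at $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2\le a$. The instantiated bodies are related at $b+s\alpha_1+s\alpha_2\le sa+b$.

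**Case ($!$E).** The contents of the boxes are related at some $\alpha$ with $s\alpha\le a$. The instantiated bodies are related at $b+ts\alpha\le ta+b$.

**Case ($+$E).** Let the operands be $\mathbf{in}_i\,v$ and $\mathbf{in}_j\,w$. If $i=j$, argue as for (Let). Otherwise $a=\infty$, and $sa+b=\infty$ because $s>0$. Take $v',w'$ from the second clause for sums. The induction hypotheses for the two branches give

$$f_i\gamma[v/x]\approx_\infty f_i\gamma'[w'/x]\qquad\text{and}\qquad f_j\gamma[v'/x]\approx_\infty f_j\gamma'[w/x].$$

Lemma 4.2(b) yields $f_i\gamma[v/x]\approx_\infty f_j\gamma'[w/x]$, as required. ∎

### 4.3 Error Soundness

The closed values of a data type $\tau$ carry the usual Fuzz metric $d_\tau$. It is $0$ on $\mathbf{unit}$ and $d$ on $\mathbf{num}$. It takes the maximum of the component distances on $\times$, takes their sum on $\otimes$, and scales by $s$ on $!_s$. On sums, it is the distance of the contents if the injections agree, and $\infty$ otherwise.

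For a first-order primitive, the assumption of [9] is exactly that $op$ is *non-expansive*: $d_\tau(op(v),op(w))\le d_\sigma(v,w)$. All primitives used in that paper are first-order, namely addition, multiplication, division, square root, and a sign test.

**Lemma 4.4.** *For a data type $\tau$, we have $v\sim_\delta w:\tau$ if and only if $v,w$ are closed values of type $\tau$ with $d_\tau(v,w)\le\delta$. Hence a first-order primitive is compatible if and only if it is non-expansive.*

*Proof.* By induction on $\tau$, comparing each clause with the definition of $d_\tau$. From right to left, choose the indices $\alpha,\alpha_i$ to be the distances of the components. For different injections, choose $w'=v$ and $v'=w$. ∎

**Corollary 4.5 (Error soundness).** *Suppose that every primitive is first-order and non-expansive or, more generally, compatible. If $\cdot\vdash e:M_r\,\mathbf{num}$, then there are $k,k'\in R$ with*

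$$e\mapsto_{id}^*\mathbf{ret}\,k,\qquad e\mapsto_{fp}^*\mathbf{ret}\,k',\qquad d(k,k')\le r.$$

*Proof.* Lemmas 4.3 and 4.4 give $e\approx_0e:M_r\,\mathbf{num}$. By Definition 4.1, this is the claim. ∎

*Remark (Error propagation).* Under the same assumption, Lemma 4.3 also handles inexact inputs. If $x:_s\mathbf{num}\vdash e:M_r\,\mathbf{num}$, then the ideal result on input $k$ and the floating-point result on input $k'$ are within $s\,d(k,k')+r$.

## 5 Higher-Order Primitives

Corollary 4.5 already covers higher-order programs. The signatures of [9] may also contain *primitives* with higher-order arguments, although none is used there. The assumption on these is phrased in the metric model, which we must recall in order to state it.

### 5.1 The Original Assumption

The model assigns a space $⟦\tau⟧$ to each type. It uses the constructions of Section 4.3 and two more:

- $⟦\sigma\multimap\tau⟧$ consists of the non-expansive maps, with the supremum distance.
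- $⟦M_r\tau⟧$ consists of the pairs of points of $⟦\tau⟧$ at distance at most $r$. The distance between two pairs is that of their first components.

A derivation of $\Gamma\vdash e:\tau$ denotes a function $⟦e⟧$ from valuations of $\Gamma$ to $⟦\tau⟧$. The non-monadic constructs have their usual set-theoretic meaning, and boxes and (Sub) act as the identity. The construct $\mathbf{ret}$ sends $u$ to $(u,u)$, and $\mathbf{rnd}$ sends $k$ to $(k,\rho(k))$. Binding a pair $(u,u')$ in a body $F$ gives $(\pi_1F(u),\pi_2F(u'))$. The assumption of [9, §4.3] is:

> **(A)** Each primitive $\mathbf{op}:\sigma\multimap\tau$ is interpreted by a non-expansive map $⟦\mathbf{op}⟧:⟦\sigma⟧\to⟦\tau⟧$, and $⟦\mathbf{op}⟧(⟦v⟧)=⟦op(v)⟧$ whenever $\cdot\vdash v:\sigma$.

By itself, (A) does not imply error soundness.

**Example 5.1 (Monadic arguments).** Let $\mathbf{get}:M_\epsilon\mathbf{num}\multimap\mathbf{num}$ denote the first projection, and let $get(v)$ be the first component of $⟦v⟧$. Then (A) holds, and $get(\mathbf{ret}\,k)=k$. The program

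$$\mathbf{let}\ x=\mathbf{rnd}\,k\ \mathbf{in}\ \mathbf{let}\ y=\mathbf{get}(x)\ \mathbf{in}\ \mathbf{ret}\,y$$

has type $M_0\mathbf{num}$ under the rules of [9]. Its first step evaluates $\mathbf{rnd}\,k$, by the congruence rule for $\mathbf{let}$ given there. The two runs return $k$ and $\rho(k)$, which violates the bound whenever $d(k,\rho(k))>0$.

**Example 5.2 (Function results).** Let $\mathbf{loop}:\mathbf{unit}\multimap(\mathbf{unit}\multimap\mathbf{num})$ have

$$loop(\langle\rangle)=\lambda x.\ \mathbf{let}\ g=\mathbf{loop}(\langle\rangle)\ \mathbf{in}\ g\,x.$$

Every choice of $⟦\mathbf{loop}⟧$ satisfies (A), but a call to the returned function diverges. The original rule (Op) excludes this primitive by requiring a numeric result.

### 5.2 Error Soundness under the Original Assumption

**Theorem 5.3.** *Assume (A), and suppose that each primitive has an argument type without $M$ and returns a data type, such as $\mathbf{num}$. Then the conclusion of Corollary 4.5 holds for every $\cdot\vdash e:M_r\,\mathbf{num}$.*

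*Proof.* We make related functions carry the information that (A) needs.

*A relation on denotations.* Define $u\simeq_\delta u':\tau$ on $⟦\tau⟧$ by the clauses of Definition 4.1, with two changes. The function clause reads: $F(u)\simeq_{\delta+\alpha}G(u')$ whenever $u\simeq_\alpha u'$. At a monadic type, all elements are related at every index.

If $\tau$ has no $M$, then $u\simeq_\delta u'$ if and only if $d(u,u')\le\delta$. The induction is that of Lemma 4.4, with one more case. For functions, taking $u=u'$ and $\alpha=0$ gives one direction. The other follows from

$$d(F(u),G(u'))\le d(F(u),G(u))+d(G(u),G(u'))\le d(F,G)+d(u,u').$$

So each $⟦\mathbf{op}⟧$ preserves $\simeq_\delta$. Lemmas 4.2 and 4.3 now hold for $\simeq$, with denotations in place of the results of runs: the non-monadic cases are unchanged, and the monadic cases have nothing to check.

*Substitution.* Let $\Gamma\vdash e:\tau$, and let $\gamma$ assign closed typed values to the variables of $\Gamma$. Then $e\gamma$ has a closed derivation denoting $⟦e⟧(⟦\gamma⟧)$. To build it, apply $\gamma$ throughout the given derivation and delete the substituted variables from all environments. Replace each (Var) leaf for such a variable $x$ by the derivation of $\gamma(x)$, followed by (Weak). Deletion commutes with sums and scaling, so all other inferences remain valid. The equation of denotations holds at the leaves, and is preserved by each rule because the semantic clauses act pointwise in the valuation.

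*Strengthening the relation.* Consider the following property of values $v,w$, an index $\delta$, and a type $\tau$:

$$v\text{ and }w\text{ have closed derivations of type }\tau\text{ with }⟦v⟧\simeq_\delta⟦w⟧. \tag{$*$}$$

Add $(*)$ as a requirement in the function clause of Definition 4.1. Then $v\sim_\delta w:\tau$ implies $(*)$ at every type. This follows by induction on $\tau$, applying the introduction rule to the derivations of the components, and using (Ret) and (Sub) at $M_r$. Lemma 4.2 still holds, because it holds for $\simeq$. Lemma 4.4 is unaffected.

Every primitive is now compatible. Indeed, $v\sim_\delta w:\sigma$ gives $d(⟦v⟧,⟦w⟧)\le\delta$, since $\sigma$ has no $M$. By (A), the data values $op(v)$ and $op(w)$ are within $\delta$, and Lemma 4.4 relates them.

Finally, the proof of Lemma 4.3 acquires one new obligation, which is $(*)$ in case ($\multimap$I). Each pair $\gamma(y),\gamma'(y)$ satisfies $(*)$ at $\delta_y$. So Lemma 4.3 for $\simeq$ gives

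$$⟦\lambda x.e⟧(⟦\gamma⟧)\simeq_a⟦\lambda x.e⟧(⟦\gamma'⟧).$$

By substitution, the two sides are denotations of $(\lambda x.e)\gamma$ and $(\lambda x.e)\gamma'$, which proves $(*)$. Hence Lemma 4.3 holds for the strengthened relation, and we conclude as in Corollary 4.5. ∎

## 6 Extension: Non-Normal Numbers

Following [9, §7.1], we can model underflow and overflow by letting $\rho$ be partial, with $d(k,\rho(k))\le\epsilon$ where it is defined. Add a value $\mathbf{err}$, which does not occur in source programs. Let $\mathbf{rnd}\,k\mapsto_{fp}\mathbf{err}$ when $\rho(k)$ is undefined, and let $\textbf{let-bind}(\mathbf{err},x.f)\mapsto_{fp}\mathbf{err}$.

**Corollary 6.1.** *Suppose that all primitives are first-order and non-expansive, and let $\cdot\vdash e:M_r\,\mathbf{num}$. Then $e\mapsto_{id}^*\mathbf{ret}\,k$ for some $k$. Moreover, either $e\mapsto_{fp}^*\mathbf{err}$, or $e\mapsto_{fp}^*\mathbf{ret}\,k'$ with $d(k,k')\le r$.*

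*Proof.* Add one clause to Definition 4.1: $\mathbf{ret}\,v\sim_\delta\mathbf{err}:M_r\tau$ if $v\sim_\infty w:\tau$ for some $w$. This clause ignores $\delta$ and $r$, so Lemma 4.2(a) and case (Sub) are unaffected. If $\mathbf{ret}\,v$ is related to any value, then such a $w$ exists. This gives Lemma 4.2(b) at $M_r\tau$, by the new clause or by the induction hypothesis.

In case (Rnd), a failure is covered by $k\sim_\infty k$. In case ($M$E), a failure in the body is covered because the new clause ignores grades. If the operand fails, it yields $\mathbf{ret}\,v$ and $\mathbf{err}$, with $v\sim_\infty w$ for some $w$. Apply the induction hypothesis for the body to $v,w$. The ideal run then ends in a value that is related to some value, and hence to $\mathbf{err}$. The other cases are unchanged. ∎

## 7 Related Work

**Type systems for roundoff error.** The language, the error soundness statement, and its exceptional variant are due to Kellison and Hsu [9]; see also [8]. Their development builds on the metric semantics of Azevedo de Amorim et al. [1], and also produces a categorical model of rounding, which our proof does not. We use that model only in Section 5, where it is part of the hypothesis.

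**Logical relations for sensitivity.** Distance-indexed relations and the weighted sum in Lemma 4.3 come from the metric preservation theorem of Reed and Pierce [12]. Our non-monadic clauses adapt their metric to two different evaluators. Dal Lago and Gavazzo [3] give a general relational theory of effects and coeffects. Including termination in the relation is Tait's method [13]. Our contribution is the observation that relating the ideal run to the floating-point run, with a shift of index at $M_r$, makes this standard induction prove error soundness.

**Relating exact and approximate programs.** Inequality (1) is the ordinary step of a forward error analysis [6, 10]. Westbrook and Chaudhuri [14] relate exact and approximate higher-order programs, as do differential logical relations [4, 5]. In those works, the difference between two functions is itself a function. Here a single number suffices, because the type supplies the slope and the intercept.

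**Soundness of graded monads.** Katsumata [7] proves effect soundness through graded liftings. Our monadic clause can be seen as a graded relational lifting of the identity monad. The closest analogue we know is the model of λ-amor by Rajani et al. [11], where the grade of a cost monad is added to the potential that indexes a unary logical relation. Casey, Katsumata, and Gaboardi [2] give an operational method for bounding the traces of a program by its grade. Those bounds concern individual executions, whereas error soundness compares two.

## 8 Conclusion and Future Directions

The grade of $M_r\tau$ can be read as additive slack between the ideal and floating-point runs. For non-expansive first-order primitives, this reading reduces error soundness to one fundamental lemma, in which the triangle inequality is used once, on numbers.

Two extensions seem worth pursuing. A step-indexed version of the relation might support general recursion. A version based on expected distance might give operational soundness for the randomized rounding considered in [9].

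## References

[1] A. Azevedo de Amorim, M. Gaboardi, J. Hsu, S. Katsumata, and I. Cherigui. A semantic account of metric preservation. POPL 2017.

[2] Z. Casey, S. Katsumata, and M. Gaboardi. Grade soundness from flexibly graded effect trees. arXiv:2612.04709, 2026.

[3] U. Dal Lago and F. Gavazzo. A relational theory of effects and coeffects. POPL 2022.

[4] U. Dal Lago, F. Gavazzo, and A. Yoshimizu. Differential logical relations, part I: The simply-typed case. ICALP 2019. arXiv:1904.12137.

[5] U. Dal Lago, N. Hoshino, and P. Pistone. On the metric nature of (differential) logical relations. arXiv:2603.01317, 2026.

[6] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd edition. SIAM, 2002.

[7] S. Katsumata. Parametric effect monads and semantics of effect systems. POPL 2014.

[8] A. E. Kellison. *Type-Based Approaches to Rounding Error Analysis*. PhD dissertation, Cornell University. arXiv:2501.14598, 2025.

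[9] A. E. Kellison and J. Hsu. Numerical Fuzz: A type system for rounding error analysis. PLDI 2024. Section numbers refer to arXiv:2405.04612.

[10] F. W. J. Olver. A new approach to error arithmetic. *SIAM Journal on Numerical Analysis* 15(2), 1978.

[11] V. Rajani, M. Gaboardi, D. Garg, and J. Hoffmann. A unifying type-theory for higher-order (amortized) cost analysis. POPL 2021.

[12] J. Reed and B. C. Pierce. Distance makes the types grow stronger: A calculus for differential privacy. ICFP 2010.

[13] W. W. Tait. Intensional interpretations of functionals of finite type I. *Journal of Symbolic Logic* 32(2), 1967.

[14] E. Westbrook and S. Chaudhuri. A semantics for approximate program transformations. arXiv:1304.5531, 2013.
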